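# Species Sampling Models with a Sparse Slab

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a species sampling sequence with a spike-and-slab base measure whose slab has weight $\varepsilon$. We ask how freely the choice of the latent partition can shape the clustering of the observations outside the spike. For every latent partition with infinitely many blocks, we show that the first $n$ such observations are within total variation distance $250\,\varepsilon n^{1/5}$ of a sample from a mixture of normalized random measures with independent increments. The rate is sharp: for large $n$, the largest possible distance from this class has order $\min(1,\varepsilon n^{1/5})$, uniformly in $\varepsilon$, and it tends to one when $n\varepsilon^5\to\infty$. Thus, a sparse slab imposes the clustering structure of completely random measures up to sample sizes of order $\varepsilon^{-5}$, and no further.

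**Keywords:** species sampling models; spike-and-slab base measure; exchangeable random partitions; normalized random measures; Poisson approximation

## 1. Introduction

Many Bayesian nonparametric priors are laws of random probabilities

$$P=\sum_{j\ge1}p_j\delta_{Z_j}+p_0H,\qquad p_0=1-\sum_{j\ge1}p_j, \tag{1}$$

where the $Z_j$ are i.i.d. from $H$ and independent of the weights. When sparsity is wanted, a common choice is the spike-and-slab base measure

$$H=(1-\varepsilon)\delta_{x_0}+\varepsilon H^c, \tag{2}$$

with $H^c$ diffuse; see [1–3]. The point $x_0$ stands for a null effect, and the clusters of interest are those formed by the non-null observations.

Bassetti and Ladelli [4] studied (1) for arbitrary weights and base measures. They represented a sample by means of a latent partition, and computed the Exchangeable Partition Probability Function (EPPF) of the observed partition, with (2) as a special case. One of their conclusions is that this theory is combinatorial and needs no link with completely random measures. This suggests a question: *when the slab is sparse, how much does an arbitrary latent partition add to the models built from completely random measures?*

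Let $\mathfrak q$ be the latent EPPF, assumed to generate infinitely many blocks, and let $T_\varepsilon\mathfrak q$ be the EPPF of the non-null observations. We compare $T_\varepsilon\mathfrak q$ with mixtures of homogeneous normalized random measures with independent increments (NRMIs) [5–7]. Our answer is as follows.

1. *For every $\mathfrak q$, there is an explicit mixture of NRMIs whose total variation distance from $T_\varepsilon\mathfrak q$, on samples of any size $n$, is at most $250\,\varepsilon n^{1/5}$.*
2. *For all large $n$ and all $\varepsilon$, there is a $\mathfrak q$ for which every mixture of NRMIs is at distance at least $c\min(1,\varepsilon n^{1/5})$.*
3. *If $n\varepsilon^5\to\infty$, the last distance can be made to tend to one.*

The closest earlier work concerns thinning, since (2) keeps each weight out of the spike with probability $\varepsilon$. Mecke [8] and Kallenberg [9] showed that Cox processes are the point processes that arise from arbitrarily strong thinning. Starr, Vermesi and Wei [10] and Pitman [11] considered thinning of normalized weights, and asked about its fixed points. The idea of replacing Bernoulli multiplicities with Poisson ones is classical and is used in [10]. Le Cam's coupling [12] charges $\varepsilon$ for each observed cluster, hence up to $\varepsilon n$ in total. The multivariate bound of Roos [13], inserted into our argument, would give $\varepsilon n^{1/3}$; see Remark 1. We are not aware of previous estimates of the distance considered here.

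Our upper bound adapts the entropy method of Kontoyiannis, Harremoës and Johnson [14], and combines it with a de-Poissonization that is uniform in the weights. The lower bound compares sampling with and without replacement, as in Diaconis and Freedman [15]. Its main ingredient is a bounded statistic with non-negative mean under every NRMI.

Section 2 fixes the notation. Section 3 states the main theorem and two consequences. The upper bound is proven in Section 4 and the lower bounds in Section 5. Auxiliary results are collected in Appendix A.

## 2. Background Materials

### 2.1. Exchangeable Random Partitions and Poissonization

A *configuration* is a sequence $y=(y_0;y_1,y_2,\dots)$ of non-negative numbers with finite sum $|y|$. The entry $y_0$ is the dust. If $|y|>0$, let $\Pi^y$ be the paintbox partition of $\mathbb N$: independently, each integer joins class $j\ge1$ with probability $y_j/|y|$ and forms a singleton with probability $y_0/|y|$. By Kingman's theorem, every EPPF is that of $\Pi^y$ for a random $y$; see [16]. We denote by $\mathcal Q$ the set of EPPFs generating infinitely many blocks a.s. Equivalently, with probability one, either $y_0>0$ or infinitely many $y_j$ are positive.

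For two EPPFs, $d_n(\mathfrak q,\mathfrak q')$ is the total variation distance between the corresponding partitions of $\{1,\dots,n\}$, normalized to lie in $[0,1]$. It is jointly convex and non-decreasing in $n$.

The *profile* of a finite partition is the vector $m=(m_r)_{r\ge1}$, where $m_r$ is the number of blocks of size $r$. Set $\|m\|=\sum_r rm_r$. By exchangeability, $d_n$ is also the distance between the laws of the profiles.

Let $\mathbf e_r$ be the $r$-th unit vector, with $\mathbf e_0=0$. Given $y$ and $u>0$, take independent counts $C_j\sim\mathrm{Poi}(uy_j)$. The *profile at time $u$* is

$$M=C_0\mathbf e_1+\sum_{j\ge1}\mathbf e_{C_j},$$

and $\mathsf P^y_u$ denotes its law. If $|y|>0$ and $\|m\|=N\ge1$, then

$$\mathsf P_u^y(m)=e^{-u|y|}\frac{(u|y|)^N}{N!}\,\mathbb P\{\Pi^y_N\text{ has profile }m\}. \tag{3}$$

Integrating gives the identity behind the usual gamma augmentation (see, e.g., [7]):

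$$\int_0^\infty\mathsf P^y_u(m)\,\frac{du}{u}=\frac1N\,\mathbb P\{\Pi^y_N\text{ has profile }m\}. \tag{4}$$

We also use Frullani's formula: if $g$ decreases from $1$ to $0$ on $(0,\infty)$, then

$$\int_0^\infty\big(g(v)-g(cv)\big)\frac{dv}{v}=\log c\qquad(c\ge1). \tag{5}$$

### 2.2. Mixtures of Normalized Random Measures

Let $\Psi$ be the set of finite Laplace exponents

$$\psi(u)=\rho_0u+\int_{(0,\infty)}(1-e^{-ux})\rho(dx),\qquad\rho_0\ge0,$$

with $\psi(\infty)=\infty$. The configuration $y^\psi$ has dust $\rho_0$, and its other entries are the points of a Poisson process with intensity $\rho$, counted with multiplicity. Using $y^\psi/|y^\psi|$ as weights in (1) gives an NRMI.

The profile of $y^\psi$ at time $u$ has independent Poisson coordinates with means $u^r|\psi^{(r)}(u)|/r!$. By (4), the associated EPPF is

$$\mathfrak q_\psi(n_1,\dots,n_k)=\frac1{(n-1)!}\int_0^\infty u^{n-1}e^{-\psi(u)}\prod_{i=1}^k|\psi^{(n_i)}(u)|\,du,\qquad n=\sum_in_i. \tag{6}$$

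We write $\mathcal N\subset\mathcal Q$ for the set of mixtures $\mathbb E[\mathfrak q_{\tilde\psi}]$, where $\tilde\psi$ is any random element of $\Psi$. It includes Dirichlet processes with random total mass and Pitman–Yor processes with $0<\sigma<1$ and $\theta\ge0$; see [17].

## 3. The Slab Partition

### 3.1. Definitions and Relation to Thinning

Let $\xi=(\xi_i)_{i\ge1}$ be sampled from (1), where the weights have EPPF $\mathfrak q\in\mathcal Q$ and $H$ is given by (2) with $0<\varepsilon\le1$. In the terminology of [4], $\xi$ is a $gSSS(\mathfrak q,H)$.

The variables $B_j=\mathbf 1\{Z_j\ne x_0\}$ are i.i.d. Bernoulli$(\varepsilon)$. The restriction of $P$ to the complement of $x_0$ is

$$\sum_jB_jp_j\delta_{Z_j}+\varepsilon p_0H^c,$$

which is a.s. non-zero because $\mathfrak q\in\mathcal Q$. Given $P$, the terms of $\xi$ different from $x_0$ are i.i.d. from the normalization of this measure. They therefore form a species sampling sequence with diffuse base measure $H^c$.

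**Definition 1.** *The slab EPPF $T_\varepsilon\mathfrak q$ is the EPPF of this subsequence, that is, the EPPF of the configuration $(\varepsilon p_0;B_1p_1,B_2p_2,\dots)$. We set*

$$\Delta_n(\varepsilon)=\sup_{\mathfrak q\in\mathcal Q}\ \inf_{\mathfrak q'\in\mathcal N}d_n(T_\varepsilon\mathfrak q,\mathfrak q').$$

One has $T_\varepsilon\mathcal Q\subset\mathcal Q$, $T_\varepsilon T_{\varepsilon'}=T_{\varepsilon\varepsilon'}$ and $T_\varepsilon\mathfrak q_\psi=\mathfrak q_{\varepsilon\psi}$. The first two properties show that $\Delta_n(\varepsilon)$ is non-decreasing in $\varepsilon$.

### 3.2. The Approximation Theorem

**Theorem 1.** *The following statements hold.*

*(i) Let $\mathfrak q\in\mathcal Q$ have weights $(p_j)_{j\ge0}$, and set*

$$\tilde\psi(u)=\varepsilon\Big(p_0u+\sum_{j\ge1}(1-e^{-up_j})\Big). \tag{7}$$

*Then $d_n\big(T_\varepsilon\mathfrak q,\mathbb E[\mathfrak q_{\tilde\psi}]\big)\le250\,\varepsilon n^{1/5}$ for every $n\ge1$.*

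*(ii) There are absolute constants $c>0$ and $n_0$ such that $\Delta_n(\varepsilon)\ge c\min(1,\varepsilon n^{1/5})$ for every $n\ge n_0$ and $\varepsilon\in(0,1]$.*

*(iii) If $n\varepsilon_n^5\to\infty$, then $\Delta_n(\varepsilon_n)\to1$.*

The exponent has a simple heuristic explanation. A block of size $r$ reveals its expected size only up to an error $\sqrt r$. The sizes below $R$ thus fall into about $\sqrt R$ distinguishable classes, each contributing $\varepsilon^2$ to the relative entropy. There are at most $n/R$ larger blocks, each contributing $\varepsilon$ to the total variation. The sum $\varepsilon(R^{1/4}+n/R)$ is smallest when $R$ has order $n^{4/5}$.

The bound extends to the mixtures of species sampling sequences (mSSS) of [4], in which the base measure is random and independent of the weights.

**Corollary 1.** *Let $\xi$ be an mSSS with latent EPPF in $\mathcal Q$ and base measure $(1-\tilde\varepsilon)\delta_{x_0}+\tilde\varepsilon\tilde H^c$, where $\tilde\varepsilon>0$ and $\tilde H^c$ is diffuse. Its first $n$ non-null terms are within total variation distance $250\,n^{1/5}\,\mathbb E[\tilde\varepsilon]$ of a sample from a mixture of NRMIs with base measure $\tilde H^c$.*

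**Proof.** Condition on $(\tilde\varepsilon,\tilde H^c)$ and couple the two partitions by Theorem 1(i). When they agree, assign the same i.i.d. values from $\tilde H^c$ to their blocks. $\square$

The next statement is a counterpart of [8,9] for partitions. It shows that $\mathcal N$ is the right class for the comparison.

**Corollary 2.** *For $\mathfrak q\in\mathcal Q$, the following are equivalent:*

1. *$\mathfrak q\in\mathcal N$;*
2. *$\mathfrak q\in T_\varepsilon\mathcal Q$ for every $\varepsilon\in(0,1]$;*
3. *$\mathfrak q$ is a pointwise limit of $T_{\varepsilon_i}\mathfrak q_i$, for some $\mathfrak q_i\in\mathcal Q$ and $\varepsilon_i\to0$.*

**Proof.** Since $\mathbb E[\mathfrak q_{\tilde\psi}]=T_\varepsilon\mathbb E[\mathfrak q_{\tilde\psi/\varepsilon}]$, the first condition implies the second, which clearly implies the third. Under the third, Theorem 1(i) shows that $\mathfrak q$ is a pointwise limit of elements of $\mathcal N$. Lemma A3 then gives $\mathfrak q\in\mathcal N$. $\square$

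## 4. The Upper Bound

### 4.1. Poisson Approximation of a Profile

**Proposition 1.** *Let $0\le\beta_j\le\varepsilon\le1/2$ and $t_j\ge0$, with $\sum_j\beta_jt_j<\infty$. Let $B_j\sim\mathrm{Ber}(\beta_j)$ and $C_j\sim\mathrm{Poi}(t_j)$ be independent, and set $M=\sum_jB_j\mathbf e_{C_j}$. Let $M^*$ have independent Poisson coordinates with the same means as $M$. Then*

$$d_{TV}(M,M^*)\le\varepsilon\sum_j\beta_j(1-e^{-t_j}), \tag{8}$$

*and, for every $R>0$,*

$$d_{TV}(M,M^*)\le2\varepsilon\Big(R^{1/4}+\sum_j\beta_j(1-e^{-t_j/R})\Big). \tag{9}$$

**Proof.** The vector $X_j=B_j\mathbf e_{C_j}$ is non-zero with probability $\beta_j(1-e^{-t_j})$. Since $d_{TV}(\mathrm{Ber}(b),\mathrm{Poi}(b))\le b^2$, replacing $X_j$ with a vector of independent Poisson variables with the same means costs at most $\beta_j^2(1-e^{-t_j})^2$. This proves (8). It also shows that the indices with $t_j>R$ can be replaced at a total cost of at most $2\varepsilon\sum_j\beta_j(1-e^{-t_j/R})$.

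It remains to prove that $d_{TV}(M,M^*)\le2\varepsilon R^{1/4}$ when all $t_j\le R$. Both vectors have finitely many blocks a.s. By truncation, we may therefore keep finitely many indices $j$ and finitely many coordinates $r$. Put

$$\alpha_{jr}=\beta_je^{-t_j}t_j^r/r!,\qquad\lambda_r=\sum_j\alpha_{jr},$$

and discard the coordinates with $\lambda_r=0$. By independence,

$$(m_r+1)\mathbb P\{M=m+\mathbf e_r\}=\sum_j\alpha_{jr}\mathbb P\{M-X_j=m\}=\sum_j\frac{\alpha_{jr}}{1-\beta_j}\mathbb P\{M=m,B_j=0\}.$$

Let $f(m)=\mathbb P\{M=m\}/\mathbb P\{M^*=m\}$. The last identity shows that $f(m)=0$ implies $f(m+\mathbf e_r)=0$, and that otherwise

$$\frac{f(m+\mathbf e_r)}{f(m)}-1=\mathbb E\Big[\sum_j\frac{\alpha_{jr}}{\lambda_r}\,\frac{\beta_j-B_j}{1-\beta_j}\ \Big|\ M=m\Big].$$

Lemma A1 and the conditional Jensen inequality bound the relative entropy by

$$\mathrm{KL}(M\,\|\,M^*)\le\sum_r\sum_j\frac{\alpha_{jr}^2}{\lambda_r}\,\frac{\beta_j}{1-\beta_j}\le2\varepsilon\sum_r\max_j\alpha_{jr}\le2\varepsilon^2\sum_{r\ge1}\sup_{t\le R}\frac{e^{-t}t^r}{r!}.$$

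For $r\le R$, the supremum is at most $(2\pi r)^{-1/2}$, so these terms sum to at most $\sqrt R$. For $r>R$, it is attained at $t=R$, so those terms sum to at most $\min(1,R)\le\sqrt R$. Hence, $\mathrm{KL}\le4\varepsilon^2\sqrt R$, and Pinsker's inequality gives $d_{TV}\le\sqrt2\,\varepsilon R^{1/4}$. $\square$

**Remark 1.** The entropy computation is a multivariate form of the one in [14]. The bound in [13] is controlled by $\sum_{j,r}\alpha_{jr}^2/\lambda_r$, which can have order $\varepsilon R^{1/2}$ when all $t_j\le R$. With $R^{1/2}$ in place of $R^{1/4}$, the argument below gives the exponent $1/3$.

### 4.2. Samples of Fixed Size

In general, $|y|$ is not concentrated, so no single time $u$ corresponds to a sample of size $n$. We instead discount the sample size geometrically, which preserves the independence of the $B_j$.

**Proposition 2.** *Let $\varepsilon\le1/2$, let $\mathfrak q\in\mathcal Q$ have deterministic weights, and let $\psi$ be given by (7). Define*

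$$\kappa_c(v)=\psi((1+c)v)-\psi(v),\qquad\phi(v)=\min\Big\{\kappa_n(v),\ \frac12\inf_{R>0}\big(R^{1/4}+\kappa_{n/R}(v)\big)\Big\}.$$

*Then*

$$d_n(T_\varepsilon\mathfrak q,\mathfrak q_\psi)\le5\varepsilon\Big(2+\frac12\log(n+1)+4\int_0^\infty\phi(v)e^{-\psi(v)}\frac{dv}v\Big). \tag{10}$$

**Proof.** Write $d_N=d_N(T_\varepsilon\mathfrak q,\mathfrak q_\psi)$ and $s=n/(n+1)$. By (3), every configuration $y$ satisfies

$$s^{\|m\|}\mathsf P^y_{(n+1)v}(m)=e^{-v|y|}\mathsf P^y_{nv}(m). \tag{11}$$

Put $z_j=e^{-vp_j}$. For $y=(\varepsilon p_0;B_1p_1,\dots)$, the expectation of (11) is $L(v)\mathsf Q_v(m)$, where

$$L(v)=e^{-\varepsilon p_0v}\prod_j\big(1-\varepsilon(1-z_j)\big).$$

Here, $\mathsf Q_v$ is the law of the profile at time $nv$ when the $B_j$ are independent with means $b_j=\varepsilon z_j/(1-\varepsilon(1-z_j))$.

For $y=y^\psi$, the expectation is $e^{-\psi(v)}\mathsf Q_v^*(m)$. The law $\mathsf Q_v^*$ is defined in the same way, but with independent Poisson multiplicities of means $\beta_j=\varepsilon z_j$. The dust is $\varepsilon p_0$ in both cases, and $\mathsf Q^*_v(0)=e^{-\kappa_n(v)}$.

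Since $-x-x^2\le\log(1-x)\le-x$ on $[0,1/2]$,

$$0\le e^{-\psi(v)}-L(v)\le\varepsilon\psi(v)e^{-\psi(v)}.$$

Apply (4) and (11) to both models, and sum the absolute differences over $m\ne0$. This gives

$$\sum_{N\ge1}\frac{s^N}Nd_N\le\frac\varepsilon2\int_0^\infty\psi(v)\big(e^{-\psi(v)}-e^{-\psi((n+1)v)}\big)\frac{dv}v+\int_0^\infty e^{-\psi(v)}d_{TV}(\mathsf Q_v,\mathsf Q_v^*)\frac{dv}v. \tag{12}$$

As $d_N$ is non-decreasing and $s\ge e^{-1/n}$, the left side is at least $d_n\int_1^\infty e^{-t}t^{-1}dt\ge d_n/5$.

For $0\le a\le b$, one has $a(e^{-a}-e^{-b})\le(1+a)e^{-a}-(1+b)e^{-b}$. By (5) with $g=(1+\psi)e^{-\psi}$, the first integral in (12) is at most $\log(n+1)$.

For the second integral, first change the Bernoulli means from $b_j$ to $\beta_j$. The cost in total variation is at most

$$\sum_j(b_j-\beta_j)\le2\varepsilon^2\sum_jvp_jz_j\le2\varepsilon v\psi'(v).$$

Then apply Proposition 1 with $t_j=nvp_j$, noting that $\sum_j\beta_j(1-e^{-t_j/R})\le\kappa_{n/R}(v)$. We obtain

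$$d_{TV}(\mathsf Q_v,\mathsf Q_v^*)\le2\varepsilon v\psi'(v)+4\varepsilon\phi(v).$$

Since $\int_0^\infty\psi'e^{-\psi}dv=1$, inequality (10) follows. $\square$

**Proof of Theorem 1(i).** The claim is trivial for $\varepsilon>1/2$. By convexity, we may assume that the weights are deterministic, so that Proposition 2 applies. From $\min(1,x)\le2(1-e^{-x})$ and (5),

$$\int_0^\infty\min(1,\kappa_c(v))\,e^{-\psi(v)}\frac{dv}v\le2\log(1+c). \tag{13}$$

Suppose that $\phi(v)>\ell\ge1$. The choice $R=\ell^4$ gives $\kappa_{n/\ell^4}(v)>\ell$. The function $c\mapsto\kappa_c(v)$ is concave and vanishes at zero, so $\kappa_{n/\ell^5}(v)>1$. Therefore,

$$\phi(v)\le\min(1,\kappa_n(v))+\int_1^\infty\min(1,\kappa_{n/\ell^5}(v))\,d\ell.$$

Moreover,

$$\log(1+n)+\int_1^\infty\log(1+n\ell^{-5})\,d\ell\le\int_0^\infty\log(1+n\ell^{-5})\,d\ell=\frac{\pi n^{1/5}}{\sin(\pi/5)}\le5.4\,n^{1/5}.$$

By (13), the integral in (10) is at most $10.8\,n^{1/5}$. Hence, $d_n\le5(2+2.7+43.2)\,\varepsilon n^{1/5}\le250\,\varepsilon n^{1/5}$. $\square$

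### 4.3. Weights with Power-Law Decay

For specific weights, Proposition 2 can give a smaller exponent.

**Corollary 3.** *Assume that $p_0=0$ and $A^{-1}\le j^{1/\sigma}p_j\le A$ for all $j\ge1$, with constants $A\ge1$ and $0<\sigma<1$. Then the bound in Theorem 1(i) can be replaced with $c(A,\sigma)\,\varepsilon n^{\sigma/(1+4\sigma)}$.*

**Proof.** Again, take $\varepsilon\le1/2$ and deterministic weights. Comparison with an integral gives $a_1\varepsilon v^\sigma-1\le\psi(v)\le a_2\varepsilon v^\sigma$, where $a_1,a_2>0$ depend only on $A$ and $\sigma$. Use $\kappa_c(v)\le\psi(cv)$ and choose $R=(\varepsilon n^\sigma v^\sigma)^{4/(1+4\sigma)}$. This yields

$$\phi(v)\le(1+a_2)(\varepsilon n^\sigma v^\sigma)^{1/(1+4\sigma)}.$$

The substitution $x=\varepsilon v^\sigma$ in (10) completes the proof. $\square$

## 5. The Lower Bounds

We choose latent weights that are more evenly spaced than independent points. After thinning, pairs of blocks of almost equal size are then slightly too rare for a Poisson configuration.

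### 5.1. Stratified Weights and Test Functions

Fix an integer $D$. A *draw from stratum* $j\in\{1,\dots,D\}$ is a variable $-\log U$, with $U$ uniform on $((j-1)/D,j/D]$. A draw from a uniformly chosen stratum is standard exponential. Let $Y_j$ be independent draws from the $D$ strata, let $B_j$ be independent Bernoulli$(\varepsilon)$ variables, and set

$$y^{D,\varepsilon}=(0;B_1Y_1,\dots,B_DY_D).$$

Let $F$ be a bounded function of profiles that vanishes unless $n_1\le\|m\|\le n$, where $n_1\ge1$. Assume also that $F$ vanishes on profiles made only of singletons. Define

$$\Lambda_F(y)=\int_0^\infty\sum_mF(m)\mathsf P_u^y(m)\frac{du}u,\qquad\varsigma=\sum_{n_1\le N\le n}\frac1N.$$

**Proposition 3.** *One has $|\Lambda_F|\le\varsigma\sup|F|$ and*

$$\varsigma\,(\sup F-\inf F)\,\Delta_n(\varepsilon)\ge\inf_{\psi\in\Psi}\mathbb E[\Lambda_F(y^\psi)]-\mathbb E[\Lambda_F(y^{D,\varepsilon})]. \tag{14}$$

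**Proof.** By (4), $\Lambda_F(y)=\sum_NN^{-1}\mathbb E[F(\Pi^y_N)]$ for $y\ne0$, while $\Lambda_F(0)=0$. This gives the first claim. It also shows that the means of $\Lambda_F$ under two EPPFs differ by at most $\varsigma(\sup F-\inf F)d_n$.

For $\tau>0$, the EPPF of $(\tau;Y_1,\dots,Y_D)$ belongs to $\mathcal Q$. Hence, (14) holds with $(\varepsilon\tau;B_1Y_1,\dots,B_DY_D)$ in place of $y^{D,\varepsilon}$. Let $\tau\downarrow0$. If some $B_j=1$, the paintbox probabilities converge. Otherwise, $\Lambda_F$ is zero both before and in the limit. Dominated convergence gives (14). $\square$

From now on, $k$ is a large integer, $w=3000$ and $W=wk^2$. Divide the positive integers into *bins*

$$I_l=\{2W(l-1)+1,\dots,2Wl\},\qquad l\ge1.$$

The *sign* $\chi(r)$ is $+1$ on the first half of each bin and $-1$ on the second half. A block inherits the bin and the sign of its size, and $K_l$ is the number of blocks in bin $l$. A zero count produces no block and belongs to no bin. Note that

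$$\underline N:=2W\sum_l(l-1)K_l\ \le\ \|m\|\ \le\ 2W\sum_llK_l=:\overline N. \tag{15}$$

We use two elementary facts.

- **(P)** For the profile of $y^\psi$ at time $u$, given $(K_l)_l$, the blocks can be listed so that their signs are independent, with a mean $\mu_l$ depending only on the bin. Indeed, the coordinates of the profile are independent Poisson variables.
- **(E)** If $Y$ is standard exponential and $C\mid Y\sim\mathrm{Poi}(uY)$, then $\mathbb P\{C=r\}=(1-z)z^r$, with $z=u/(1+u)$. Consequently,
$$\eta_l:=\mathbb P\{C\in I_l\}\le\frac{2W}u,\qquad\mathbb E[\chi(C)\mid C\in I_l]=\frac{1-z^W}{1+z^W}=:\mu.$$
The mean $\mu$ does not depend on $l$. Uniformly in $u\in[k^4,2k^4]$, one has $\mu=O(k^{-2})$ and $\sum_l\eta_l^2\sim W/u$.

Call $Y,Y'$ *twins* if they are conditionally independent draws from one uniformly chosen stratum.

**Proposition 4.** *Let $k$ be sufficiently large, $D\ge k^2$ and $u\in[k^4,2k^4]$. The counts $C,C'$ of two twins at time $u$ satisfy*

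$$\mathbb E\big[\chi(C)\chi(C');\ C,C'\text{ in the same bin}\big]\ge3/5.$$

**Proof.** In stratum $j\ge2$, one has $|Y-Y'|\le1/(j-1)$. With probability at least $0.99-o(1)$, the stratum satisfies $j-1\ge D/100$, and then $u|Y-Y'|\le200k^2$. Since $\mathbb E(C-uY)^2=u$, we also have $\mathbb P\{|C-uY|>20k^2\}\le0.005$, and likewise for $C'$. Thus,

$$\mathbb P\{|C-C'|>240k^2\}\le0.02+o(1).$$

By (E), $\mathbb P\{C=0\}=o(1)$, and each of the $W$ positions of $C$ within its half-bin has probability $(1+o(1))/W$. So $C$ lies within $240k^2$ of an end of its half-bin with probability at most $0.16+o(1)$. For large $k$, the two counts therefore share a half-bin with probability at least $4/5$. The expectation is then at least $4/5-1/5$. $\square$

### 5.2. Samples below the Threshold

Set $k=\lfloor(n/5)^{1/5}\rfloor$. Let $G$ be the set of profiles such that

- $\underline N\ge k^5/3$ and $\overline N\le5k^5$;
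- exactly two bins contain two blocks, and no bin contains more.

Membership in $G$ depends only on $(K_l)_l$. On $G$, let $\chi_1,\chi_2$ be the signs in one doubly occupied bin and $\chi_3,\chi_4$ those in the other. Define

$$F=\Big(\chi_1\chi_2+\chi_3\chi_4-\frac12(\chi_1+\chi_2)(\chi_3+\chi_4)\Big)\mathbf 1_G.$$

Then $-2\le F\le4$. By (15), Proposition 3 applies with $n_1=k^5/3$. Since $n/n_1\to15$, for large $n$ we have $\varsigma\le3$ and $|\Lambda_F|\le12$.

Under (P), if the two bins are $l$ and $l'$, the conditional mean of $F$ is $(\mu_l-\mu_{l'})^2$. Under (E), all these means coincide. It follows that

$$\mathbb E[\Lambda_F(y^\psi)]\ge0\quad\text{for all }\psi\in\Psi, \tag{16}$$

$$\mathbb E[\Lambda_F(0;X_1,\dots,X_h)]=0\quad\text{for i.i.d. standard exponential }X_i\text{ and all }h. \tag{17}$$

A single pair of twins raises the latter mean by a fixed amount.

**Proposition 5.** *There is an absolute constant $c_1>0$ with the following property. Let $k$ be sufficiently large, $D\ge k^2$ and $k/2\le h\le2k$. Let $X_1,X_2$ be twins, and let $X_3,\dots,X_h$ be i.i.d. standard exponential variables independent of them. Then*

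$$\mathbb E[\Lambda_F(0;X_1,\dots,X_h)]\ge c_1.$$

**Proof.** Let $C_1,\dots,C_h$ be the counts at time $u$, and let $A$ be the event that $C_1,C_2$ share a bin. Given $C_1,C_2$ and the bins of the other counts, the signs of those other counts are independent with mean $\mu$.

Consider first $A^c$. If $C_1$ shares its bin with no other count, at most one twin's sign enters $F$. The conditional mean is then zero, because $\chi\mu+\mu^2-(\chi+\mu)\mu=0$. The count $C_1$ shares a bin with one of $C_3,\dots,C_h$ with probability at most $2Wh/u$. Also, $\mathbb P(G)\le3hu/k^5$ by Markov's inequality. Splitting the integral at $u=k^{7/2}$ gives

$$\int_0^\infty\big|\mathbb E[F;A^c]\big|\frac{du}u\le4\int_0^\infty\min\Big(\frac{2Wh}u,\frac{3hu}{k^5}\Big)\frac{du}u=O(k^{-1/2}). \tag{18}$$

On $A\cap G$, the conditional mean of $F$ is $(\chi(C_1)-\mu)(\chi(C_2)-\mu)$. Hence, $\mathbb E[F;A]=\sum_l\gamma_lg_l$, where

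$$\gamma_l=\mathbb E\big[(\chi(C_1)-\mu)(\chi(C_2)-\mu);\ C_1,C_2\in I_l\big],\qquad g_l=\mathbb P\{G\mid C_1,C_2\in I_l\}.$$

Given the stratum, $C_1$ and $C_2$ are i.i.d. Each $\gamma_l$ is thus the mean of a square, so $\mathbb E[F;A]\ge0$ for every $u$.

Now take $u\in[k^4,2k^4]$. Since $\mathbb E[C_1]=u=o(Wk^{5/2})$ and $\mu=o(1)$, Proposition 4 yields

$$\sum_{l\le k^{5/2}}\gamma_l\ge3/5-o(1).$$

Fix $l\le k^{5/2}$ and condition on $C_1,C_2\in I_l$. The ratio $\sum_{i\ge3}C_i/(hu)$ tends to one in probability, and $hu\in[k^5/2,4k^5]$. The twins contribute $o(k^5)$, and $\overline N-\underline N=O(k^3)$. The first requirement of $G$ therefore holds with probability $1-o(1)$. With probability $1-O(1/k)$, none of $C_3,\dots,C_h$ lies in $I_l$.

Finally, count the pairs among $C_3,\dots,C_h$ that share a bin. The mean of this number is $\binom{h-2}2\sum_l\eta_l^2$, which lies in $[w/17,3w]$ for large $k$. By Lemma A2, with overlapping pairs as neighbors, its law is within $O(h^3\max_l\eta_l^2)=O(1/k)$ of a Poisson law. The probability of exactly one such pair is thus bounded away from zero, and so is $g_l$.

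All these estimates are uniform in $u,h,l$ and $D$. Integrating over $[k^4,2k^4]$ and using (18) proves the claim. $\square$

**Proof of Theorem 1(ii).** Put $c_0=\min(1,c_1/24)$, and assume first that $\varepsilon k\le c_0$. Choose $D=\lceil k/\varepsilon\rceil\ge k^2$.

For $h\le D$, let $J_1,\dots,J_h$ be i.i.d. uniform strata, and let $X_i$ be conditionally independent draws from them. Write

$$\Lambda=\Lambda_F(0;X_1,\dots,X_h),\qquad V=\sum_{i<i'}\mathbf 1\{J_i=J_{i'}\},\qquad\nu_h=\mathbb E[V]=\binom h2\Big/D.$$

Given that $y^{D,\varepsilon}$ retains $h$ weights, their strata form a sample without replacement. The conditional mean of $\Lambda_F(y^{D,\varepsilon})$ is therefore $A_h=\mathbb E[\Lambda\mid V=0]$.

By (17), $\mathbb E[\Lambda]=0$. Conditioning on $V=0$ changes the law by $\mathbb P\{V\ge1\}\le\nu_h$ in total variation, so

$$|A_h|\le24\nu_h\quad\text{for all }h\le D. \tag{19}$$

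Next, $|\mathbf 1\{V\ge1\}-V|\le\binom V2$. The events $\{J_i=J_{i'}\}$ are pairwise independent, whence $\mathbb E\binom V2\le\nu_h^2/2$. By symmetry,

$$\mathbb P\{V=0\}A_h=-\mathbb E[\Lambda;V\ge1]\le-\nu_h\mathbb E[\Lambda\mid J_1=J_2]+6\nu_h^2.$$

If $k/2\le h\le2k$, then $\nu_h\le2\varepsilon k\le c_1/12$, and Proposition 5 gives

$$A_h\le-c_1\nu_h/2. \tag{20}$$

The number of retained weights is binomial, with mean in $[k,k+1]$. Its ratio to $k$ tends to one in $L^2$, uniformly in $\varepsilon$. Averaging (19) and (20), and using $D\le2k/\varepsilon$, we find for large $k$ that

$$\mathbb E[\Lambda_F(y^{D,\varepsilon})]\le-\frac{k^2}{2D}\Big(\frac{c_1}2-o(1)\Big)\le-\frac{c_1\varepsilon k}{10}.$$

By (14) and (16), $\Delta_n(\varepsilon)\ge c_1\varepsilon k/180$.

If $\varepsilon k>c_0$, monotonicity gives $\Delta_n(\varepsilon)\ge\Delta_n(c_0/k)\ge c_0c_1/180$. Since $k\sim(n/5)^{1/5}$, the proof is complete. $\square$

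### 5.3. Samples above the Threshold

When many bins are doubly occupied, the bias toward opposite signs gives a consistent test.

**Proof of Theorem 1(iii).** Fix $t\ge1$, and set

$$k=\lfloor(n/(2t))^{1/5}\rfloor,\qquad D=k^2,\qquad\varepsilon=t/k.$$

Eventually $\varepsilon\le\varepsilon_n$, so it suffices to bound $\Delta_n(\varepsilon)$ from below. Let $G'$ be the set of profiles such that

- $\underline N\ge tk^5$ and $\overline N\le2tk^5$;
- at most $t^3$ bins contain two blocks, and no bin contains more.

Let $S$ be the sum of the products of signs over all pairs of blocks sharing a bin, and put $G''=G'\cap\{S\le-t^2/4\}$. We apply Proposition 3 to $F=-\mathbf 1_{G''}$ with $n_1=tk^5$, so that $\varsigma\to\log2$.

For $y^\psi$, condition on bin counts compatible with $G'$. By (P), $S$ is a sum of at most $t^3$ independent signs with non-negative means. Chebyshev's inequality gives $\mathbb P(G'')\le(16/t)\mathbb P(G')$ at every time $u$. Hence,

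$$\mathbb E[\Lambda_F(y^\psi)]\ge-16\varsigma/t. \tag{21}$$

For $y^{D,\varepsilon}$, take $u=\omega k^4$ with $\omega\in(1,2)$ fixed. The sample size has mean $tku$ and variance at most $tk(2u^2+u)$, and $\mathbb E[\overline N-\underline N]=O(k^3)$. So the first requirement of $G'$ holds with probability $1-o(1)$.

The expected number of blocks in bin $l$ is $tk\eta_l\le2wt/k$. Since the strata contribute independently, the expected number of pairs sharing a bin is at most $wt^2$, and that of triples is $o(1)$. The second requirement thus fails with probability at most $w/t+o(1)$.

Write $S=\sum_{i<j}S_{ij}$, where $S_{ij}$ is the contribution of strata $i$ and $j$. Adding and subtracting the diagonal terms, and using Proposition 4,

$$2\,\mathbb E[S]=\sum_l(tk\eta_l\mu)^2-\varepsilon^2D\,\mathbb E\big[\chi(C)\chi(C');\ C,C'\text{ in the same bin}\big]\le-\frac35t^2+o(1).$$

Terms of $S$ with disjoint indices are independent. For overlapping indices,

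$$|\mathrm{Cov}(S_{ij},S_{ij'})|\le\mathbb E|S_{ij}S_{ij'}|+\mathbb E|S_{ij}|\,\mathbb E|S_{ij'}|.$$

The first terms sum to $o(1)$ by the estimate on triples. The second terms sum to at most $D(2\varepsilon wt/k)^2=o(1)$. Thus, $\mathrm{Var}(S)\le wt^2+o(1)$, and

$$\mathbb P\{S>-t^2/4\}\le400w/t^2+o(1).$$

We conclude that $\mathbb P(G'')\ge1-401w/t-o(1)$ for each $\omega\in(1,2)$. Fatou's lemma gives

$$\liminf_n\big(-\mathbb E[\Lambda_F(y^{D,\varepsilon})]\big)\ge(1-401w/t)\log2.$$

Together with (14) and (21), this yields $\liminf_n\Delta_n(\varepsilon_n)\ge1-(401w+16)/t$. Letting $t\to\infty$ completes the proof. $\square$

## 6. Conclusions and Discussion

The latent partition of a spike-and-slab species sampling model can be chosen freely, but a sparse slab removes much of this freedom from the non-null observations. As long as their number is $o(\varepsilon^{-5})$, they are asymptotically indistinguishable from a sample from a mixture of NRMIs. Beyond that order, suitable latent weights can be distinguished from all such mixtures by a single test. Only mixtures of NRMIs remain available as slab models at every level of sparsity.

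The proofs use the spike only through the variables $B_j$. They therefore apply to any base measure with a diffuse component of mass $\varepsilon$, if one keeps the observations outside its atoms. They also apply to the observations of an ordinary species sampling sequence that fall in a set of base measure $\varepsilon$.

We have not optimized the constants, and those produced by the proof of Theorem 1(ii) are very poor. Corollary 3 is only an upper bound, and we leave open whether its exponent is attained for each $\sigma$.

## Appendix A

The first two lemmas are known results, stated in the form used above.

**Lemma A1** (Bobkov and Ledoux [18]). *Let $M^*$ have finitely many independent Poisson coordinates with means $\lambda_r>0$. Let $M$ have a bounded density $f$ with respect to the law of $M^*$, such that $f(m)=0$ implies $f(m+\mathbf e_r)=0$ for all $r$. Then*

$$\mathrm{KL}(M\,\|\,M^*)\le\sum_r\lambda_r\,\mathbb E\Big[\Big(\frac{f(M+\mathbf e_r)}{f(M)}-1\Big)^2\Big].$$

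For one coordinate and positive $f$, this is Corollary 4 in [18]. The product case follows by tensorization of entropy. To allow zeros, apply the inequality to $(f+\delta)/(1+\delta)$ and let $\delta\downarrow0$.

**Lemma A2** (Arratia, Goldstein and Gordon [19], Theorem 1). *Let $(X_i)$ be a finite family of indicators. Suppose that each $i$ has a neighborhood $\mathcal B_i\ni i$ such that $X_i$ is independent of $(X_j)_{j\notin\mathcal B_i}$. The total variation distance between $\sum_iX_i$ and the Poisson law with the same mean is at most*

$$2\sum_i\sum_{j\in\mathcal B_i}\mathbb E[X_i]\,\mathbb E[X_j]+2\sum_i\sum_{j\in\mathcal B_i\setminus\{i\}}\mathbb E[X_iX_j].$$

The last lemma is needed only for Corollary 2.

**Lemma A3.** *If $\mathfrak q\in\mathcal Q$ is a pointwise limit of EPPFs $\mathbb E[\mathfrak q_{\psi_i}]\in\mathcal N$, then $\mathfrak q\in\mathcal N$.*

**Proof.** Rescaling the argument of $\psi_i$ does not change (6), so we may assume that $\psi_i(1)=1$. Then

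$$\psi_i(u)=\int_{[0,\infty]}\frac{1-e^{-ux}}{1-e^{-x}}\,\zeta_i(dx)$$

for a random probability $\zeta_i$, whose mass at zero is the drift. For $u>0$, the integrand and its derivatives in $u$ extend continuously to $x\in[0,\infty]$. By compactness and Skorokhod's representation, we may assume that $\zeta_i\to\zeta$ a.s. along a subsequence. The functions $\psi_i$ and their derivatives then converge on $(0,\infty)$ to those of the function $\psi$ associated with $\zeta$.

Run the Poissonized sample from $y^{\psi_i}$ in continuous time. Given $\psi_i$, new blocks appear according to a Poisson process with mean function $\psi_i$. For $n\ge2$, the ratio of the first to the $n$-th sampling time is Beta$(1,n-1)$.

Let $u_1<u_2$, and suppose that exactly one block appears before $u_2$, at a time before $u_1$. Then either the first $n$ observations form one block, or the above ratio is at most $u_1/u_2$. Taking expectations and passing to the limit gives

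$$\mathfrak q(n)\ge\mathbb E\big[\psi(u_1)e^{-\psi(u_2)}\big]-nu_1/u_2.$$

Choose first $u_1=u_2^2\to0$ and then $u_2=u_1^2\to\infty$. By Fatou's lemma,

$$\mathfrak q(n)\ge\mathbb E\big[\psi(0+)e^{-\psi(0+)}\big],\qquad\mathfrak q(n)\ge\mathbb E\big[\psi(\infty)e^{-\psi(\infty)};\ \psi(\infty)<\infty\big].$$

Since $\mathfrak q\in\mathcal Q$, the one-block probability $\mathfrak q(n)$ tends to zero. As $\psi(0+)\le1\le\psi(\infty)$, it follows that $\psi(0+)=0$ and $\psi(\infty)=\infty$ a.s., that is, $\psi\in\Psi$.

Fatou's lemma applied to (6) now gives $\mathfrak q\ge\mathbb E[\mathfrak q_\psi]$. Both sides sum to one over the partitions of $\{1,\dots,n\}$, so they are equal. $\square$

## References

1. Dunson, D.B.; Herring, A.H.; Engel, S.M. Bayesian selection and clustering of polymorphisms in functionally related genes. *J. Am. Stat. Assoc.* **2008**, *103*, 534–546.
2. Kim, S.; Dahl, D.B.; Vannucci, M. Spiked Dirichlet process prior for Bayesian multiple hypothesis testing in random effects models. *Bayesian Anal.* **2009**, *4*, 707–732.
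3. Canale, A.; Lijoi, A.; Nipoti, B.; Prünster, I. On the Pitman–Yor process with spike and slab base measure. *Biometrika* **2017**, *104*, 681–697.
4. Bassetti, F.; Ladelli, L. Mixture of species sampling models. *Mathematics* **2021**, *9*, 3127.
5. Regazzini, E.; Lijoi, A.; Prünster, I. Distributional results for means of normalized random measures with independent increments. *Ann. Stat.* **2003**, *31*, 560–585.
6. Pitman, J. Poisson–Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed*; IMS Lecture Notes Monograph Series, 2003; Volume 40, pp. 1–34.
7. James, L.F.; Lijoi, A.; Prünster, I. Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.* **2009**, *36*, 76–97.
8. Mecke, J. Eine charakteristische Eigenschaft der doppelt stochastischen Poissonschen Prozesse. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **1968**, *11*, 74–81.
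9. Kallenberg, O. Limits of compound and thinned point processes. *J. Appl. Probab.* **1975**, *12*, 269–278.
10. Starr, S.; Vermesi, B.; Wei, A. About thinning invariant partition structures. *arXiv* **2011**, arXiv:1106.0267.
11. Pitman, J. Random weighted averages, partition structures and generalized arcsine laws. *arXiv* **2018**, arXiv:1804.07896.
12. Le Cam, L. An approximation theorem for the Poisson binomial distribution. *Pac. J. Math.* **1960**, *10*, 1181–1197.
13. Roos, B. On the rate of multivariate Poisson convergence. *J. Multivar. Anal.* **1999**, *69*, 120–134.
14. Kontoyiannis, I.; Harremoës, P.; Johnson, O. Entropy and the law of small numbers. *IEEE Trans. Inf. Theory* **2005**, *51*, 466–472.
15. Diaconis, P.; Freedman, D. Finite exchangeable sequences. *Ann. Probab.* **1980**, *8*, 745–764.
16. Pitman, J. *Combinatorial Stochastic Processes*; Lecture Notes in Mathematics; Springer: Berlin, Germany, 2006; Volume 1875.
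17. Pitman, J.; Yor, M. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **1997**, *25*, 855–900.
18. Bobkov, S.G.; Ledoux, M. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. *J. Funct. Anal.* **1998**, *156*, 347–365.
19. Arratia, R.; Goldstein, L.; Gordon, L. Two moments suffice for Poisson approximations: The Chen–Stein method. *Ann. Probab.* **1989**, *17*, 9–25.
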